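\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\EX}{\mathrm{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vah}{\hat{\mathbf{a}}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\ACF}{\mathbf{R}}
\newcommand{\EACF}{\widehat{\mathbf{R}}}
\newcommand{\SDM}{\mathbf{S}}
\newcommand{\ESDM}{\widehat{\mathbf{S}}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{Selection Consistency of the Multitask LASSO for Stationary Time Series: A Short Proof}
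\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jung's theorem that the thresholded multitask LASSO, applied to a Blackman-Tukey spectrum estimate, recovers the conditional independence graph of a high-dimensional stationary Gaussian time series. The proof consists of one lower bound on the LASSO objective and one chi-square moment bound. It needs no cone condition, compatibility constant or oracle inequality, and no deviation bound for indefinite quadratic forms. The theorem is obtained with its original tuning parameters and constants. The same argument removes a logarithmic term and one power of the spectral condition number from the sample size requirement. It also admits a larger penalty, for which the required sample size is quadratic instead of cubic in the maximum node degree.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{conditional independence graph} (CIG) of a stationary vector time series has one node for each scalar component. An edge records that two components remain dependent once all the others are known \cite{Dahlhaus}. \emph{Graphical model selection} (GMS) asks for this graph on the basis of $N$ consecutive samples.

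Jung \cite{Jung} showed that, for Gaussian processes, GMS requires no parametric model. His scheme regresses each component on the others in the frequency domain by means of the \emph{multitask LASSO} (mLASSO), and then thresholds the coefficients. His main result \cite[Thm.~IV.5]{Jung} states that the scheme succeeds once $N$ is roughly of order $s^{3}\log p$, where $p$ is the dimension and $s$ the maximum node degree. This paper is concerned with the proof of that result.

\paragraph{Existing Work}
Neighborhood regression with the LASSO was introduced for i.i.d.\ samples in \cite{MB} and carried over to a finite grid of frequencies in \cite{JHBH}. The analysis in \cite{Jung} treats a continuum of frequencies and passes through seven auxiliary results. Four of them are deterministic. These are an oracle inequality (stated without proof as an extension of \cite[Thm.~6.1]{BvdG}), a support recovery criterion, a bound on the correlation of noise and regressors, and a lower bound on a compatibility constant. The other three control the spectrum estimator by way of indefinite Gaussian quadratic forms. Later analyses of related estimators also rely on compatibility or restricted eigenvalue conditions \cite{JHG,DKB}. Further finite-sample bounds for Blackman-Tukey (BT) estimators can be found in \cite{Lamperski}.

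\paragraph{Contribution}
We replace the seven auxiliary results by two short lemmas, both proved from first principles. The main simplification is to examine the objective only on the $\ell_1$ ball around the true coefficient vector whose radius is the $\ell_1$ norm of that vector. On this ball, the penalty dominates the entire effect of the estimation error, its linear and quadratic parts alike. The only curvature needed is therefore that of the true spectrum, which is available in every direction. The resulting inequality \eqref{eq:key} shows both that the minimizer lies in the ball and that it is accurate. On the stochastic side, we bound the fluctuation of the BT estimator by a convex combination of chi-square deviations, so that no union bound over lags is needed.

From \cite{Jung} we keep the scheme, the use of the largest entrywise spectral error as the link between the two parts, and the lag-by-lag treatment of that error, including its bias. The other devices also have precedents. Greenshtein and Ritov \cite{GR} write the loss as a quadratic form in a vector with one fixed coordinate and perturb it entrywise. Loh and Wainwright \cite{LW} let the penalty absorb a squared $\ell_1$ term on an $\ell_1$ ball, which they impose as a constraint; this is the closest relative of our deterministic step. Localization by convexity is used in \cite{vdG,RBLZ}. Polarization combined with a spectral bound on covariance matrices appears in \cite[Props.~2.3, 2.4]{BM}, and the chi-square computation is classical (cf.\ \cite{LM}). Our contribution is the direct proof that results from combining them.

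\paragraph{Outline of the Paper}
Sections \ref{sec:problem} and \ref{sec:scheme} set up the model and the scheme. Section \ref{sec:consistency} states the two lemmas and deduces the main result. The appendices prove the lemmas and settle one degenerate case.

\emph{Notation and basic definitions.}
We write $[p]:=\{1,\ldots,p\}$, $j:=\sqrt{-1}$, and $\ve_r$ for the $r$th unit vector. The Euclidean norm of a vector is $|\vc|$, and $\|\mathbf{H}\|_\infty:=\max_{k,l}|H_{kl}|$. All integrals are over $\theta\in[0,1)$. For a function $\vv:[0,1)\to\mathbb{C}^p$ with square integrable components, let $\|v_k\|^2:=\int|v_k|^2$ and
\[
\|\vv\|_1:=\sum_k\|v_k\|,\qquad \|\vv\|_2^2:=\sum_k\|v_k\|^2 .
\]

\section{Problem Formulation}
\label{sec:problem}

Let $\vx[n]\in\mathbb{R}^p$ be a zero-mean stationary Gaussian process whose autocovariance $\ACF[m]:=\EX\{\vx[m]\vx^T[0]\}$ is absolutely summable. Its spectral density matrix (SDM) is $\SDM(\theta):=\sum_m\ACF[m]e^{-j2\pi\theta m}$. The assumptions below are those of \cite{Jung}, where $s$ and $\rho$ are called $s_{\max}$ and $\rho_{\min}$. As in that paper, the lower spectral bound is scaled to one.

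\begin{assumption}
\label{as:eig}
For every $\theta$, all eigenvalues of $\SDM(\theta)$ lie in $[1,U]$.
\end{assumption}

Put $\mK(\theta):=\SDM^{-1}(\theta)$. For such a process, distinct nodes $k$ and $r$ are adjacent in the CIG exactly when the function $K_{kr}$ is not identically zero \cite{Dahlhaus}. We denote the set of neighbors of $r$ by $\Nb(r)$.

\begin{assumption}
There is an integer $s\ge1$ with $|\Nb(r)|\le s$ for all $r\in[p]$.
\end{assumption}

\begin{assumption}
\label{as:rho}
There is a $\rho>0$ with $\|K_{kr}/K_{rr}\|\ge\rho$ for all $r\in[p]$ and $k\in\Nb(r)$.
\end{assumption}

The goal is to find every $\Nb(r)$ from $\vx[1],\ldots,\vx[N]$. The smoothness of the SDM needed for this purpose will be expressed through the moment \eqref{eq:mu} below.

\section{The Selection Scheme}
\label{sec:scheme}

\subsection{SDM Estimation}

For $|m|<N$, let $\EACF[m]:=\frac1N\sum_n\vx[n+m]\vx^T[n]$, where the sum runs over those $n$ for which $n,n+m\in[N]$. The BT estimate is
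\begin{equation}
\ESDM(\theta):=\sum_{|m|<N}w[m]\,\EACF[m]\,e^{-j2\pi\theta m}.
\end{equation}
The window $w$ is real and even, with $w[0]=1$ and $w[m]=0$ for $|m|\ge N$. It is required to make $\ESDM(\theta)$ positive semidefinite (psd). We set $\|w\|_1:=\sum_m|w[m]|\ge1$ and
\begin{equation}
\label{eq:mu}
\mu:=\sum_{m\in\mathbb{Z}}\big|1-w[m](1-|m|/N)\big|\,\|\ACF[m]\|_\infty .
\end{equation}
This is the moment $\mu_x^{(h_1)}$ of \cite{Jung}. Since $\EX\{\EACF[m]\}=(1-|m|/N)\ACF[m]$, it bounds the bias:
\begin{equation}
\label{eq:bias}
\|\EX\{\ESDM(\theta)\}-\SDM(\theta)\|_\infty\le\mu\quad\text{for all }\theta .
\end{equation}

\subsection{Multitask Learning Formulation}

Fix a node $r$. The function to be learned is the normalized column $\va:=\mK\ve_r/K_{rr}$. It has $a_r\equiv1$ and, for $k\ne r$,
\begin{equation}
\label{eq:supp}
\|a_k\|\ge\rho\ \text{ if }k\in\Nb(r),\qquad a_k\equiv0\ \text{ otherwise}.
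\end{equation}
By its definition and Assumption \ref{as:eig},
\begin{equation}
\label{eq:normal}
\SDM\va=\frac{\ve_r}{K_{rr}},\qquad
\|\va\|_2^2\le\int\va^H\SDM\va=\int\frac1{K_{rr}}\le U .
\end{equation}

\subsection{Multitask LASSO based GMS}

Define the objective
\begin{equation}
J(\vv):=\int\vv^H\ESDM\vv+\lambda\|\vv\|_1 .
\end{equation}

\begin{algorithm}[Jung \cite{Jung}]
\label{alg}
Given $\lambda>0$, do the following for each $r\in[p]$.
\begin{enumerate}
\item Find a minimizer $\vah$ of $J(\vv)$ subject to $v_r\equiv1$.
\item Return $\widehat{\Nb}(r):=\{k\ne r:\|\hat a_k\|>\rho/2\}$.
\end{enumerate}
\end{algorithm}

Because $\ESDM$ is psd and bounded, $J$ is convex, continuous and coercive. Hence minimizers exist. Our results hold for all of them.

In \cite{Jung}, step 1 is written in least squares form. There the window has $W(\theta):=\sum_m w[m]e^{-j2\pi\theta m}\ge0$. With $M:=2N-1$, let $\mB(\theta)$ be the matrix with rows
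\[
\sqrt{\frac{W(\theta+f/M)}{NM}}\sum_{n\in[N]}\vx^T[n]e^{-j2\pi(n-1)f/M},\quad 0\le f<M .
\]
The mLASSO minimizes $\int|\vy-\mathbf{X}\bm\beta|^2+\lambda\|\bm\beta\|_1$, where $\vy$ is column $r$ of $\mB$ and $\mathbf{X}$ holds the other columns. Discrete Fourier inversion gives
\[
\frac1M\sum_f W(\theta+f/M)e^{j2\pi mf/M}=w[m]e^{-j2\pi\theta m},\quad |m|<N,
\]
so that $\mB^H\mB=\ESDM$.\footnote{This Gram identity is the normalization used in the analysis of \cite{Jung}. The factor $1/\sqrt N$ that it requires is omitted from some of the explicit formulas for $\vy$ and $\mathbf{X}$ in that paper.} If $\vv$ has $v_r\equiv1$ and remaining components $-\bm\beta$, the mLASSO objective thus equals $J(\vv)-\lambda$. The two formulations coincide.

\section{Selection Consistency of the Scheme}
\label{sec:consistency}

Throughout, Assumptions \ref{as:eig}--\ref{as:rho} are in force, and
\begin{equation}
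\label{eq:lambda}
0<\lambda\le\frac{\rho}{5\sqrt s},\qquad \nu:=\frac{\lambda}{16\sqrt{sU}} .
\end{equation}
We measure the quality of the SDM estimate by
\[
E:=\sup_\theta\|\ESDM(\theta)-\SDM(\theta)\|_\infty .
\]

\emph{Deterministic Part.}
A small value of $E$ guarantees success at all nodes at once.

\begin{lemma}
\label{lem:det}
If $E\le3\nu$, then for every node $r$ we have $\|\vah-\va\|_2\le2\lambda\sqrt s$ and $\widehat{\Nb}(r)=\Nb(r)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

\emph{Stochastic Part.}
The error $E$ rarely exceeds the bias bound by much.

\begin{lemma}
\label{lem:stoch}
For $0<\varepsilon\le1$,
\[
\PR\{E>\mu+2U\|w\|_1\varepsilon\}\le2p^2e^{-N\varepsilon^2/8}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:stoch}.
\end{proof}

\emph{Main Result.}
The two lemmas combine as follows.

\begin{theorem}
\label{thm:main}
Let $\lambda$ and $\nu$ be as in \eqref{eq:lambda}, and let $\delta\in(0,1)$. If
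\begin{equation}
\label{eq:cond}
\frac{N\nu^2}{8U^2\|w\|_1^2}\ge\log\frac{2p^2}{\delta}
\qquad\text{and}\qquad \mu\le\nu,
\end{equation}
then, with probability at least $1-\delta$, Algorithm \ref{alg} returns $\widehat{\Nb}(r)=\Nb(r)$ for all $r\in[p]$.
\end{theorem}
\begin{proof}
Put $\varepsilon:=\nu/(U\|w\|_1)$, so that $2p^2e^{-N\varepsilon^2/8}\le\delta$. If $\varepsilon\le1$, Lemma \ref{lem:stoch} gives $E\le\mu+2\nu\le3\nu$ with probability at least $1-\delta$, and Lemma \ref{lem:det} applies. This covers every CIG with at least one edge, since then $\rho\le\sqrt U$ by \eqref{eq:supp} and \eqref{eq:normal}, whence $\varepsilon\le\nu\le1/80$. The case of an edgeless CIG with $\varepsilon>1$ is settled in Appendix \ref{app:empty}.
\end{proof}

Jung's theorem corresponds to one particular value of $\lambda$.

\begin{corollary}[{\cite[Thm.~IV.5]{Jung}}]
\label{cor:jung}
Suppose that
\begin{align*}
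\frac{N(\rho/256)^2}{8s^3\|w\|_1^2U^4}-\log(2N)&\ge\log\frac{2p^2}{\delta},\\
\mu&\le\frac{\rho}{256\,Us^{3/2}} .
\end{align*}
Then Algorithm \ref{alg} with $\lambda=\rho/(16s)$ satisfies $\PR\{\widehat{\Nb}(r)\ne\Nb(r)\}\le\delta$ for each $r\in[p]$.
\end{corollary}
\begin{proof}
This $\lambda$ satisfies \eqref{eq:lambda}, and
\[
\nu=\frac{\rho}{256\sqrt U s^{3/2}}\ge\frac{\rho}{256\,Us^{3/2}} .
\]
Hence the hypotheses imply \eqref{eq:cond}.
\end{proof}

Theorem \ref{thm:main} treats all nodes simultaneously. It therefore also gives the guarantee for the whole graph in \cite[Cor.~IV.6]{Jung}, with $p^2$ in place of the $p^3$ required there. The proof of Corollary \ref{cor:jung} shows further that the term $\log(2N)$ can be dropped and that $U^4$ can be lowered to $U^3$. Finally, for the largest admissible penalty $\lambda=\rho/(5\sqrt s)$, condition \eqref{eq:cond} reads
\[
N\ge51200\,\frac{s^2U^3\|w\|_1^2}{\rho^2}\log\frac{2p^2}{\delta},
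\qquad \mu\le\frac{\rho}{80s\sqrt U}.
\]
The power of $s$ drops from three to two because Lemma \ref{lem:det} measures the error in $\|\cdot\|_2$, whereas \cite{Jung} measures it in $\|\cdot\|_1$.

\section{Conclusion}

The consistency of frequency domain neighborhood regression follows from the inequality \eqref{eq:key} and the moment bound \eqref{eq:mgf}. The proof of Lemma \ref{lem:det} uses only that $\ESDM$ is psd and entrywise close to $\SDM$. Any other psd spectrum estimator with a uniform entrywise error bound can therefore be substituted for the BT estimator.

\appendices

\section{Proof of Lemma \ref{lem:det}}
\label{app:det}

Fix $r$, and put $d:=|\Nb(r)|\le s$ and $A:=\|\va\|_1$. By \eqref{eq:supp}, \eqref{eq:normal} and the Cauchy-Schwarz inequality,
\[
1+\rho d\le A\le\sqrt{(d+1)U}\le\sqrt{2sU}.
\]
Together with \eqref{eq:lambda} and $E\le3\nu$, this gives
\begin{equation}
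\label{eq:A}
5\lambda d<A,\qquad 3EA\le\frac{9\sqrt2}{16}\lambda\le\frac45\lambda .
\end{equation}

Consider any $\vD$ with $\Delta_r\equiv0$ and $\|\vD\|_1\le A$. By \eqref{eq:normal} we have $\vD^H\SDM\va=0$. Passing from $\va$ to $\va+\vD$ therefore changes the quadratic term of $J$ by
\begin{multline*}
\int\vD^H\SDM\vD+\Re\int\vD^H(\ESDM-\SDM)(2\va+\vD)\\
\ge\|\vD\|_2^2-3EA\|\vD\|_1 .
\end{multline*}
Here we used Assumption \ref{as:eig}, the bound $\|2\va+\vD\|_1\le3A$, and
\[
\Big|\int\vu^H(\ESDM-\SDM)\vv\Big|\le E\sum_{k,l}\int|u_k||v_l|\le E\|\vu\|_1\|\vv\|_1 .
\]
As for the penalty, $\|a_k+\Delta_k\|-\|a_k\|$ equals $\|\Delta_k\|$ for $k\notin\Nb(r)$ and is at least $-\|\Delta_k\|$ for the other $d$ indices. So $\|\va+\vD\|_1-\|\va\|_1\ge\|\vD\|_1-2\sqrt d\|\vD\|_2$. Adding the two contributions and using \eqref{eq:A}, we obtain
\begin{equation}
\label{eq:key}
J(\va+\vD)-J(\va)\ge\|\vD\|_2^2-2\lambda\sqrt d\|\vD\|_2+\frac\lambda5\|\vD\|_1 .
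\end{equation}

When $\|\vD\|_1=A$, the right side is at least $-\lambda^2d+\lambda A/5$, which is positive by \eqref{eq:A}. By convexity, however, $J\le J(\va)$ on the whole segment from $\va$ to $\vah$. No point of this segment can thus be at $\|\cdot\|_1$-distance $A$ from $\va$, and so $\|\vah-\va\|_1<A$.

We may now take $\vD=\vah-\va$ in \eqref{eq:key}. The left side is nonpositive, hence
\[
\|\vah-\va\|_2\le2\lambda\sqrt d\le2\lambda\sqrt s<\rho/2 .
\]
In particular $\|\hat a_k-a_k\|<\rho/2$ for every $k$, and \eqref{eq:supp} yields $\widehat{\Nb}(r)=\Nb(r)$. \qed

\section{Proof of Lemma \ref{lem:stoch}}
\label{app:stoch}

Fix $k,l\in[p]$. For $|m|<N$, let $\vy_m^\pm$ be the Gaussian vectors with entries $(x_k[n+m]\pm x_l[n])/2$, where $n,n+m\in[N]$. Then
\begin{equation}
\label{eq:polar}
N\widehat R_{kl}[m]=|\vy_m^+|^2-|\vy_m^-|^2 .
\end{equation}
For any real vector $\vc$ and any $i\in[p]$,
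\[
\mathrm{Var}\Big\{\sum_n c_nx_i[n]\Big\}=\int\Big|\sum_n c_ne^{j2\pi\theta n}\Big|^2S_{ii}\le U|\vc|^2 .
\]
The variable $\vc^T\vy_m^\pm$ is the average of two sums of this kind, so its variance is also at most $U|\vc|^2$. Diagonalizing the covariance matrix of $\vy_m^\pm$, we see that
\[
Z_m^\pm:=\frac1U\Big||\vy_m^\pm|^2-\EX\{|\vy_m^\pm|^2\}\Big|
\]
is distributed as $|\sum_{i\in[N]}\sigma_i(z_i^2-1)|$, with $\sigma_i\in[0,1]$ and independent standard normal $z_i$.

For $|u|\le1/4$ we have $\log(1-2u)\ge-2u-4u^2$, and so $\EX\{e^{u(z_i^2-1)}\}=e^{-u}/\sqrt{1-2u}\le e^{2u^2}$. Since $e^{|x|}\le e^x+e^{-x}$, each $Z=Z_m^\pm$ satisfies
\begin{equation}
\label{eq:mgf}
\EX\{e^{tZ}\}\le2e^{2Nt^2}\qquad\text{for }0\le t\le1/4 .
\end{equation}
The exponential function is convex, so \eqref{eq:mgf} holds as well for the convex combination
\[
Z:=\sum_{|m|<N}\frac{|w[m]|}{2\|w\|_1}\,(Z_m^++Z_m^-),
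\]
whatever the dependence among its terms. Markov's inequality with $t=\varepsilon/4$ gives $\PR\{Z>N\varepsilon\}\le2e^{-N\varepsilon^2/8}$. By \eqref{eq:bias} and \eqref{eq:polar},
\[
\sup_\theta|\widehat S_{kl}(\theta)-S_{kl}(\theta)|\le\mu+2U\|w\|_1Z/N .
\]
A union bound over the $p^2$ pairs $(k,l)$ completes the proof. \qed

\section{The Edgeless Graph}
\label{app:empty}

If the CIG has no edges, Assumption \ref{as:rho} is vacuous and $\rho$ may be arbitrarily large. The argument in \cite{Jung} uses $\rho\le U$ and does not address this possibility. We include it so that Theorem \ref{thm:main} holds exactly as stated.

Let $\varepsilon=\nu/(U\|w\|_1)>1$. In Appendix \ref{app:stoch} take $k=l=r$, so that $\widehat R_{rr}[0]\le U+UZ_0^+/N$. By \eqref{eq:mgf} with $t=1/4$,
\[
\PR\{Z_0^+>N\varepsilon^2\}\le2e^{N/8-N\varepsilon^2/4}\le2e^{-N\varepsilon^2/8}\le\delta/p^2 .
\]
With probability at least $1-\delta$, we therefore have $\widehat R_{rr}[0]\le2U\varepsilon^2\le2\nu^2\le\lambda^2$ for all $r$. On this event,
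\[
\lambda\|\vah\|_1\le J(\vah)\le J(\ve_r)=\widehat R_{rr}[0]+\lambda\le\lambda^2+\lambda .
\]
Thus $\sum_{k\ne r}\|\hat a_k\|\le\lambda<\rho/2$, and every $\widehat{\Nb}(r)$ is empty. \qed

\end{document}
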